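# The Adaptive Query Complexity of Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many clustering applications, a learner pays for each pair of items it inspects and may choose the next pair after seeing earlier answers. In the two-community stochastic block model with edge probabilities $p(1\pm\theta)$, a design fixed in advance needs order $(p\theta^2)^{-2}$ queries to detect the communities. We determine how many an adaptive learner needs in a large graph. Up to a subpolynomial factor, the answer is the median of $p^{-3/2}|\theta|^{-3}$, $p^{-1}\theta^{-6}$ and $p^{-3/2}\theta^{-4}$. The same answer holds for deciding whether two given vertices share a community. Adaptivity therefore saves a factor between $p^{-1/2}$ and $p^{-2/3}$, and two rounds of queries obtain this saving. The lower bound combines a recursive second moment argument with time-uniform martingale bounds on the graph that the learner uncovers.

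## 1 Introduction

We study community detection under a query budget. A learner faces a large random graph, inspects one pair of vertices at a time, and sees whether that pair is an edge. It must decide whether the graph has communities (detection), or whether two given vertices belong to the same one (comparison). The pairs may be chosen adaptively, as in crowdsourced clustering or interaction screening, where each measurement is costly and most are negative.

Suppose edges appear with probability $p(1+\theta)$ within communities and $p(1-\theta)$ across them. By the Kesten–Stigum threshold, the communities become visible in an induced subgraph on about $(p\theta^2)^{-1}$ vertices. Reading such a subgraph costs $(p\theta^2)^{-2}$ queries. For adaptive learners, the lower bounds we know of are the elementary bound $\Omega((p\theta^2)^{-1})$ and the bound $\Omega(p^{-3/2})$ given by the argument of Bogdanov and Trevisan (2004). This leaves a polynomial gap when the graph is sparse and the signal is weak.

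Three obstacles stand in the way of closing it. **(a) The best design is not an induced subgraph.** Edges are rare, so it pays to concentrate queries around those already found. **(b) The usual second moment calculation fails.** It needs the queried pairs to be independent of the labels, and adaptivity destroys this independence. **(c) The learner cannot be kept from finding cycles.** With a weak signal, it may uncover many cycles and still learn nothing. We must count the cycles of every length that any policy can produce.

### 1.1 Main contributions

**(i) The query complexity, up to a subpolynomial factor.** Define

$$
Q^*=\begin{cases}
p^{-3/2}|\theta|^{-3} & \text{if } |\theta|\ge p^{1/6},\\
p^{-1}\theta^{-6} & \text{if } p^{1/4}\le|\theta|\le p^{1/6},\\
p^{-3/2}\theta^{-4} & \text{if } |\theta|\le p^{1/4}.
\end{cases}\tag{1}
$$

In a large graph, $O(Q^*)$ queries solve both tasks. In a graph of any size, $Q^*e^{-C\sqrt{\log Q^*}}$ queries solve neither (Theorem 3.6).

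**(ii) A second moment method for adaptive designs.** We show that a policy cannot succeed unless, in a graph *without* communities, it builds a subgraph rich in cycles or in paths between two vertices (Lemma 3.2). This reduces the statistical question to a counting problem, which we solve in Lemmas 3.3 and 3.4.

**(iii) The value of interaction.** A second round of queries gives a saving polynomial in $1/p$ at every signal strength. All further rounds together give at most a subpolynomial saving (Corollary 3.7).

### 1.2 Related Works

**Fully observed block models.** Mossel, Neeman and Sly (2015) locate the detection threshold using cycle counts and a second moment bound. Banerjee (2018) treats growing degrees using centered cycle counts. Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) bound the information about a pair of labels by a percolation probability on a fixed observation graph. Lemma 3.2 plays a similar role when that graph depends on the observations.

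**Clustering with queries.** Yun and Proutiere (2014) and Mazumdar and Saha (2017) study the recovery of all labels from adaptively chosen pairs. Basu et al. (2026) study recovery from noisy neighborhood queries. The budget in our problem does not grow with the number of vertices. Rácz and Schiffer (2020), Huleihel, Mazumdar and Pal (2024) and Huleihel (2026) consider query-limited detection of a planted subgraph, whereas our signal is spread over all vertices.

**Adaptive search in random graphs.** For $\theta=-1$, Bogdanov and Trevisan (2004) prove lower bounds of $\Omega(p^{-2})$ non-adaptive and $\Omega(p^{-3/2})$ adaptive queries. Gonen and Ron (2010) show that adaptivity helps in testing bipartiteness of graphs with small degrees. Conlon, Fox, Grinshpun and He (2019) study how many queries are needed to find a fixed subgraph. Our policies use their device of querying inside a neighborhood.

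**Martingale concentration.** We use the time-uniform matrix inequality of Tropp (2011). Wang and Li (2022) apply it to scalar noise on sequentially sampled matrix entries, with the variance controlled by row and column counts. Event (E4) in Appendix C is a bound of that kind.

### 1.3 Notations

For a pair $e=\{u,v\}$ and a vector $x$, write $x_e=x_ux_v$. We identify a weighted graph with its symmetric, zero-diagonal matrix. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\mathbf 1$ is the all-ones vector. Paths and cycles have no repeated vertices, and the weight of a subgraph is the product of its edge weights. The letters $c,C$ denote positive absolute constants.

## 2 Problem formulation

Section 2.1 defines the two tasks, Section 2.2 describes our policies, and Section 2.3 fixes conventions for the lower bound.

**Model specifications.** Let $0<p\le 1/4$ and $0<|\theta|\le1$ be known. The labels $x_1,\dots,x_n$ are independent uniform signs. Given the labels, the variables $A_e$ are independent and

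$$A_e\sim\mathrm{Bernoulli}\big(p(1+\theta x_e)\big).$$

Let $\mathbb P_+$ and $\mathbb P_-$ denote this law conditioned on $x_1x_2=1$ and on $x_1x_2=-1$. Under $\mathbb P_0$, the $A_e$ are independent $\mathrm{Bernoulli}(p)$ variables.

A policy with budget $Q$ selects at most $Q$ pairs $e_1,e_2,\dots$ and observes $A_{e_t}$ after selecting $e_t$. The graph is drawn once, so repeating a query gives no new information.

**Summary statistics of a policy.** Let $G_t$ be the set of pairs queried up to time $t$. Set

$$M_t(e)=(A_e+p)\,\mathbb 1\{e\in G_t\}.$$

For a parameter $w>0$, give each pair the weight $wM_t(e)$. Let $Z_t$ be the total weight of all cycles. Let $P_t(u,v)$ be the total weight of all paths from $u$ to $v$, with $P_t(u,u)=1$. The *load* is the nondecreasing process

$$\Lambda_t=\max\Big\{Z_t,\ \max_{u\ne v}P_t(u,v),\ w^2p\sum_e M_t(e)\Big\}.\tag{2}$$

These processes are frozen if the policy stops early.

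### 2.1 Detection and comparison

**Definition 2.1.** *Detection* is the test of $\mathbb P_0$ against $\frac12(\mathbb P_++\mathbb P_-)$. *Comparison* is the test of $\mathbb P_+$ against $\mathbb P_-$. A policy solves a task if it is correct with probability at least $2/3$ under each hypothesis.

Let $\mathrm{Adv}$ be the larger, over $\sigma=\pm$, of the total variation distances between the laws of the transcript under $\mathbb P_\sigma$ and $\mathbb P_0$. A policy with $\mathrm{Adv}\le0.05$ solves neither task.

### 2.2 Neighborhood policies

Both policies have a size parameter $b$. In the first round, query vertex 1 against a pool of $\lceil Cb/p\rceil$ other vertices, and vertex 2 against a disjoint pool of the same size. Keep the first $b$ neighbors found in each pool, and call these sets $U$ and $V$. Declare failure if either pool has too few neighbors.

**Three-step policy.** Let $d=\min\{b,\lfloor1/p\rfloor\}$. Query the pairs of a $d$-regular bipartite graph $B$ between $U$ and $V$, and compute

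$$S_3=\sum_{e\in B}(A_e-p).$$

**Four-step policy.** Take a set $F$ of $d=\lceil1/p\rceil$ fresh vertices. Query all pairs between $F$ and $U\cup V$, and compute

$$S_4=\sum_{y\in F}\Big(\sum_{u\in U}(A_{uy}-p)\Big)\Big(\sum_{v\in V}(A_{vy}-p)\Big).$$

The statistics are centered counts of paths of length three and four from vertex 1 to vertex 2. Each policy uses $O(b/p)$ queries and vertices.

### 2.3 Standing conditions

For lower bounds, we may assume that the policy is deterministic, by conditioning on its random seed. We may also assume that $Q\ge1$ and that no query is repeated.

The vertices $3,\dots,n$ are exchangeable under all three laws. Renaming them in order of first use therefore preserves the law of the answers, so we may assume $n\le2Q+2\le4Q$. Throughout,

$$m=pQ,\qquad \ell=C_0\log(4Q),\qquad W=\ell^2w,\tag{3}$$

where $C_0$ is a sufficiently large absolute constant.

## 3 Formal results

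Section 3.1 gives the guarantees of the two policies. Section 3.2 bounds the advantage in terms of the load, and Section 3.3 bounds the load. Section 3.4 states the main theorem. All proofs are in the appendices.

### 3.1 Policy design principle

The label of a neighbor of vertex 1 has mean $\theta x_1$. The first round thus supplies weakly labeled vertices at a cost of $1/p$ queries each. Every query in the second round involves at least one of them.

**Lemma 3.1 (Neighborhood policies).** Each of the following policies identifies $\sigma\in\{-1,0,1\}$ with probability at least $0.9$ under $\mathbb P_\sigma$:

- the three-step policy with $b=\lceil C\max\{p^{-1/2}|\theta|^{-3},\theta^{-6}\}\rceil$;
- the four-step policy with $b=\lceil Cp^{-1/2}\theta^{-4}\rceil$.

### 3.2 From cycles to information

**Lemma 3.2 (Cycle criterion).** Let $k\ge2$ be an integer with $Q\le2^{k(k-1)}$, and suppose that $w=8^{k+1}\theta^2\le1/4$. Then every policy with budget $Q$ satisfies

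$$\mathrm{Adv}\le\mathbb P_0(\Lambda_Q>1)+3\cdot2^{-k/2}.$$

The proof bounds the second moment of the likelihood ratio by a small power of the second moment in a model with twice the signal. After about $\sqrt{\log Q}$ doublings, a trivial bound suffices.

### 3.3 Load control

There are two conditions under which no policy can build a large load.

**Lemma 3.3 (Few-cycle case).** If $W\le1$ and $pm^2W^3\le1$, then $\mathbb P_0(\Lambda_Q>1)\le0.01$.

**Lemma 3.4 (Many-cycle case).** If $W\le1$, $mW^3\le1$ and $pm^2W^4\le1$, then $\mathbb P_0(\Lambda_Q>1)\le0.01$.

Both lemmas require a small signal. For large signals we use the argument of Bogdanov and Trevisan (2004), in the following form.

**Lemma 3.5 (Forest case).** For every $\theta$ and every policy, $\mathrm{Adv}\le8p(1+2m)^2$.

### 3.4 Query complexity

**Theorem 3.6 (Adaptive query complexity).** Let $Q^*$ be given by (1).

**(Upper bound.)** If $n\ge CQ^*$, a policy with two rounds and at most $CQ^*$ queries solves both detection and comparison.

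**(Lower bound.)** For every $n$, every adaptive policy with budget

$$Q\le Q^*\exp\big(-C\sqrt{\log Q^*}\big)$$

has $\mathrm{Adv}\le0.05$, and so solves neither task.

**Remark 1.** For constant $\theta$, Lemmas 3.1 and 3.5 match up to constants and give $\Theta(p^{-3/2})$. In general, the theorem determines the exponent but leaves a factor $\exp(O(\sqrt{\log Q^*}))$.

**Corollary 3.7 (Value of interaction).** If $n\ge C(p\theta^2)^{-2}$, the one-round query complexity of both tasks is $\Theta((p\theta^2)^{-2})$. A second round reduces it by a factor $\Omega(p^{-1/2})$. Further rounds reduce it by at most a factor $\exp(O(\sqrt{\log Q^*}))$.

## 4 Examples

Let $|\theta|=p^{\alpha}$ with $p\to0$. The table lists exponents of $1/p$. The earlier lower bound is the larger of the two bounds recalled in Section 1.

| $\alpha$ | Earlier lower bound | Adaptive complexity | One round | Saving |
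|---|---|---|---|---|
| $0$ | $3/2$ | $3/2$ | $2$ | $1/2$ |
| $1/6$ | $3/2$ | $2$ | $8/3$ | $2/3$ |
| $1/4$ | $3/2$ | $5/2$ | $3$ | $1/2$ |
| $1/2$ | $2$ | $7/2$ | $4$ | $1/2$ |

The saving is largest at $\alpha=1/6$. At $\alpha=1/4$, the four-step policy overtakes the three-step policy.

## 5 Conclusions and Future Directions

We have determined the exponent of the adaptive query complexity of detection and comparison in a large two-community block model. It has three regimes, and in each one a two-round path count attains it.

Two questions remain. The first is whether the subpolynomial factor can be removed. Apart from logarithms, it comes from the doubling in Lemma 3.2. The second concerns graphs with $(p\theta^2)^{-1}\ll n\ll Q^*$. Our lower bound holds there, but neighborhoods are too small for our policies, and the complexity may be higher.

## Appendix A. Main Proofs

### A.1 Notations

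Write $G=G_Q$ and $M=M_Q$. Let $e_t=\{a,b\}$. This pair has weight zero before time $t$, and every new cycle or path passes through it. Hence

$$Z_t-Z_{t-1}=w(A_{e_t}+p)\,P_{t-1}(a,b),\tag{4}$$

$$P_t(u,v)-P_{t-1}(u,v)\le w(A_{e_t}+p)\big[P_{t-1}(u,a)P_{t-1}(b,v)+P_{t-1}(u,b)P_{t-1}(a,v)\big].\tag{5}$$

If $L$ is a likelihood ratio with respect to $\mathbb P_0$, then the inequalities of Pinsker and Jensen bound the total variation distance by

$$\sqrt{\tfrac12\log\mathbb E_0L^2}.\tag{6}$$

### A.2 Proof of Main Theorem 3.6

Since $|\theta|\le1$, definition (1) is equivalent to both

$$pQ^*=\min\big\{\max\{p^{-1/2}|\theta|^{-3},\theta^{-6}\},\ p^{-1/2}\theta^{-4}\big\}$$

and

$$pQ^*=\max\big\{p^{-1/2}|\theta|^{-3},\ \min\{\theta^{-6},p^{-1/2}\theta^{-4}\}\big\}.\tag{7}$$

The upper bound follows from the first identity, by running the cheaper policy in Lemma 3.1.

For the lower bound, set

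$$k=\lceil\sqrt{\log_2Q^*}\rceil+20,\qquad w=8^{k+1}\theta^2,\qquad K=8^{k+1}\ell^2.$$

Then $W=K\theta^2$ and $Q\le2^{k(k-1)}$. Since $Q^*\ge8$ and $Q\le Q^*$, we have $K^3\le\exp(C\sqrt{\log Q^*})$ for a suitable $C$. Thus $Q\le Q^*/K^3$.

Suppose $W\le1$. By (7),

$$m\le\max\big\{p^{-1/2}W^{-3/2},\ \min\{W^{-3},p^{-1/2}W^{-2}\}\big\}.$$

So Lemma 3.3 or Lemma 3.4 applies. Also $w\le\ell^{-2}\le1/4$, and Lemma 3.2 gives $\mathrm{Adv}\le0.01+3\cdot2^{-10}$.

Suppose $W>1$. Then $Q^*\le p^{-3/2}\theta^{-4}\le K^2p^{-3/2}$, so $1\le Q\le p^{-3/2}/K$. Lemma 3.5 gives

$$\mathrm{Adv}\le16p+64p^3Q^2\le16K^{-2/3}+64K^{-2}\le0.05.\qquad\square$$

### A.3 Proof of Lemma 3.1

Under $\mathbb P_\pm$, condition on $x_1$ and $x_2$. Under all three laws, the first-round answers are independent $\mathrm{Bernoulli}(p)$ variables. By Chebyshev's inequality, this round fails with probability at most $0.01$.

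Condition on a successful first round. Under $\mathbb P_\pm$, the labels in $U\cup V$ are then independent, with mean $\theta x_1$ in $U$ and $\theta x_2$ in $V$. For each statistic $S$ we give a number $\mu$ such that $|S-\sigma\mu|<|\mu|/2$ with probability at least $0.95$. Rounding $S/\mu$ then identifies $\sigma$.

**Three-step policy.** The mean of $S_3$ is $\sigma\mu$, where $\mu=bdp\theta^3$. Each summand has variance at most $2p$. It shares a vertex with fewer than $2d$ other summands, and its covariance with each of these is at most $p^2$. Summands on disjoint pairs are independent. Therefore

$$\operatorname{Var}S_3\le2pbd+2p^2bd^2\le4pbd.$$

The error probability is at most $16/(pbd\theta^6)$. Since $pbd\ge\min\{pb^2,b/2\}$, this is at most $0.05$ for the stated $b$.

**Four-step policy.** Set $\mu=dp^2\theta^4b^2$. Let $\Sigma_U$ and $\Sigma_V$ be the sums of the labels in $U$ and $V$. Under $\mathbb P_\pm$, since $b\theta^2\ge C$, with probability at least $0.99$ they are within $0.1|\theta|b$ of $\theta bx_1$ and $\theta bx_2$. Condition on labels with this property.

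The conditional mean of $S_4$ is $dp^2\theta^2\Sigma_U\Sigma_V$, which is within $0.21\mu$ of $\sigma\mu$. The $2d$ inner sums in $S_4$ are independent. Each has variance at most $2pb$ and mean at most $1.1p\theta^2b$ in absolute value. Hence

$$\frac{\operatorname{Var}S_4}{\mu^2}\le\frac{d\,(4p^2b^2+5p^3\theta^4b^3)}{\mu^2}\le\frac4{p\theta^8b^2}+\frac5{\theta^4b}.$$

Under $\mathbb P_0$ the mean is zero and the same variance bound holds. Chebyshev's inequality completes the proof. $\square$

### A.4 Proof of Lemma 3.5

Write $A_e=B_e(1+s_e)/2$. Here $B_e\sim\mathrm{Bernoulli}(2p)$ is independent of everything else. The sign $s_e$ has conditional mean $\theta x_e$ under $\mathbb P_\pm$ and mean zero under $\mathbb P_0$. On each query, reveal $B_e$, and also reveal $s_e$ if $B_e=1$.

Call a vertex *covered* if it is 1 or 2, or if it lies in an earlier query with $B_e=1$. The label of an uncovered vertex is uniform and independent of the history and of all other labels. So if a query has an uncovered endpoint, its sign $s_e$ is uniform under all three laws. The transcripts can therefore be coupled until a query between two covered vertices has $B_e=1$.

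Let $N$ count the queries with $B_e=1$. At most $2(N+1)^2$ queries join two covered vertices, and each has $B_e=1$ with conditional probability $2p$. Since $N$ is dominated by $\mathrm{Binomial}(Q,2p)$, the coupling fails with probability at most

$$4p\,\mathbb E(N+1)^2\le8p(1+2m)^2.\qquad\square$$

### A.5 Proof of Corollary 3.7

Let $G$ be fixed in advance and let $\rho=p\theta^2/(1-p)$. Let $z$ be uniform among sign vectors with $z_1=z_2$. Expanding the square, the likelihood ratio of $\mathbb P_\pm$ satisfies

$$\mathbb E_0L^2=\mathbb E_z\prod_{e\in G}(1+\rho z_e).$$

By Lemma B.1 and $\|G\|_F\le\sqrt{2Q}$,

$$\log\mathbb E_0L^2\le\sum_{j\ge3}\rho^j\operatorname{tr}G^j+\sum_{j\ge1}\rho^j(G^j)_{12}\le2\sum_{j\ge1}(\rho\sqrt{2Q})^j.$$

By (6), $\mathrm{Adv}\le0.05$ when $Q\le c(p\theta^2)^{-2}$.

Conversely, sum $(A_{1y}-p)(A_{2y}-p)$ over $b$ vertices $y$. Given $x_1,x_2$, the terms are independent, with mean $\sigma p^2\theta^2$ and variance at most $4p^2$. So $b=O((p\theta^2)^{-2})$ suffices. The remaining claims follow from Theorem 3.6 and $Q^*\le p^{-3/2}\theta^{-4}$. $\square$

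## Appendix B. A Second Moment Bound for Adaptive Designs

### B.1 Proof of Lemma 3.2

**Step 1: stopping.** Stop the policy as soon as $\Lambda_t>1$. One query adds weight at most $2w\le1/2$ to a single pair. By (2), (4) and (5), every transcript of the stopped policy has load at most 2.

Total variation is the sum of $(\mathbb P_0-\mathbb P_\sigma)_+$ over transcripts, and the transcripts with load at most 1 are common to both policies. Stopping therefore lowers $\mathrm{Adv}$ by at most $\mathbb P_0(\Lambda_Q>1)$.

For the rest of the proof, fix the stopped policy as a decision tree, and let $G$ and $M$ refer to its transcript. Fix $\sigma=\pm1$, and let $x$ be uniform among sign vectors with $x_1x_2=\sigma$.

**Step 2: a family of models.** For $0\le j\le k$, a *level-$j$ model* is an array $(p_e,\theta_e)$ with

$$0<p_e\le p\exp(4^j\theta^2),\qquad|\theta_e|\le2^j|\theta|.$$

Its null law has edge probabilities $p_e$. Its alternative has edge probabilities $p_e(1+\theta_ex_e)$. Since $4^k\theta^2\le1/4$, we have $p_e\le2p\le1/2$. The original model has level 0.

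Let $\pi_e$ be the $\mathrm{Bernoulli}(p_e)$ mass function, and define

$$\xi_e(1)=\theta_e,\qquad\xi_e(0)=-\frac{p_e\theta_e}{1-p_e},\qquad\rho_e=\frac{p_e\theta_e^2}{1-p_e}\le\theta_e^2.$$

Under $\pi_e$, the variable $\xi_e=\xi_e(A_e)$ has mean zero and variance $\rho_e$. The likelihood ratio of a transcript is

$$L=\mathbb E_xL_x,\qquad L_x=\prod_{e\in G}(1+x_e\xi_e).$$

Let $D_j$ be the supremum of $\log\mathbb E_{\rm null}L^2$ over level-$j$ models, always for the same decision tree. Each query multiplies the conditional expectation of $L_x^2$ by $1+\rho_e\le2$. By Jensen's inequality, $D_k\le Q$.

**Step 3: doubling the signal.** Fix a level-$j$ model with $j<k$. Let $z$ be uniform among sign vectors with $z_1=z_2$, independently of $x$. The coordinatewise product $xz$ is an independent copy of $x$, so $L^2=\mathbb E_{x,z}L_xL_{xz}$. This change of variables is classical (Ginibre, 1970).

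For either answer to the query $e$,

$$\pi_e\,(1+x_e\xi_e)(1+x_ez_e\xi_e)=(1+z_e\rho_e)\,\pi^z_e\,(1+x_e\xi^z_e),\tag{8}$$

where

$$\pi_e^z=\pi_e\,\frac{1+z_e\xi_e^2}{1+z_e\rho_e},\qquad\xi_e^z=\frac{(1+z_e)\xi_e}{1+z_e\xi_e^2}.$$

The function $\pi^z_e$ is a probability mass function, and $\xi^z_e$ has mean zero under it. Moreover, $\pi_e^z(1)\le p_e(1+\theta_e^2)$ and $|\xi^z_e(1)|\le2|\theta_e|$. So for each fixed $z$, the array $(\pi^z_e(1),\xi^z_e(1))$ is a level-$(j+1)$ model. Let $L^z$ be its likelihood ratio.

Let $\nu$ be the law that draws $z$ and then draws a transcript from the null law of this new model. Multiplying (8) along a transcript and summing gives

$$\mathbb E_{\rm null}L^2=\mathbb E_\nu[L^zR],\qquad R=\prod_{e\in G}(1+z_e\rho_e).$$

We have $\mathbb E_\nu L^z=1$ and $\mathbb E_\nu(L^z)^2\le e^{D_{j+1}}$. Set $q=2^k$. Hölder's inequality gives

$$\mathbb E_\nu[L^zR]\le(\mathbb E_\nu L^z)^{1-2/q}\,\big(\mathbb E_\nu(L^z)^2\big)^{1/q}\,(\mathbb E_\nu R^q)^{1/q}\le\big(e^{D_{j+1}}\,\mathbb E_\nu R^q\big)^{1/q}.\tag{9}$$

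**Step 4: bounding $R$.** By the definition of $\pi^z_e$,

$$\mathbb E_\nu R^q=\mathbb E_{\rm null}\,\mathbb E_z\prod_{e\in G}(1+z_e\xi_e^2)(1+z_e\rho_e)^{q-1}.\tag{10}$$

On the right, $z$ is independent of the transcript.

Put $\beta_e=(q-1)\rho_e$. We have $\rho_e\le4p\cdot4^k\theta^2$, $\xi_e(0)^2\le\rho_e$ and $\xi_e(1)^2\le4^k\theta^2$. The choice of $w$ therefore gives

$$\beta_e\le wp,\qquad\xi_e^2+\beta_e\le wM(e).$$

Next,

$$(1+z_e\rho_e)^{q-1}\le e^{\beta_ez_e}=\cosh(\beta_e)(1+z_e\tanh\beta_e).$$

So the factor for $e$ in (10) is at most

$$\cosh(\beta_e)\,(1+\xi_e^2\tanh\beta_e)\,(1+\omega_ez_e),\qquad\omega_e=\frac{\xi_e^2+\tanh\beta_e}{1+\xi_e^2\tanh\beta_e}.$$

Here $0\le\omega_e\le wM(e)$. The product of the first two terms is at most

$$\exp\big(\beta_e(\beta_e+\xi_e^2)\big)\le\exp\big(w^2pM(e)\big).$$

Every transcript has load at most 2. By Lemma B.1, the inner expectation in (10) is thus at most $e^{2+2+2}$.

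**Step 5: iteration.** By (9), $D_j\le(D_{j+1}+6)/q$. Hence

$$D_0\le Qq^{-k}+\frac6{q-1}\le13\cdot2^{-k}.$$

By (6), the stopped policy has $\mathrm{Adv}\le3\cdot2^{-k/2}$. $\square$

### B.2 Auxiliary Lemma

The following is the standard high-temperature expansion of the Ising model.

**Lemma B.1.** Let $z$ be uniform among sign vectors with $z_1=z_2$. For weights $\omega_e\ge0$, let $Z$ be the total weight of cycles and $P$ the total weight of paths from 1 to 2. Then $\mathbb E_z\prod_e(1+\omega_ez_e)\le e^{Z+P}$.

**Proof.** Expand the product. An edge set contributes its weight if its set of odd-degree vertices is empty or equals $\{1,2\}$, and contributes zero otherwise. Each contributing set is an edge-disjoint union of cycles and at most one path from 1 to 2.

Fix one such decomposition for each set. Distinct sets have distinct decompositions, so the sum is at most $\prod_\gamma(1+\omega(\gamma))$, where $\gamma$ ranges over these cycles and paths. This product is at most $e^{Z+P}$. $\square$

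## Appendix C. Cycles and Paths Found by an Adaptive Policy

All probabilities in this appendix are under $\mathbb P_0$. Implied constants do not depend on $C_0$, so it suffices to prove $\mathbb P_0(\Lambda_Q>1)=O(1/\ell)$.

By Lemma C.2 below, the following events hold together with probability $1-O(1/\ell)$.

- **(E1)** $\sum_eM(e)\le\ell m$.
- **(E2)** $(M^2)_{uv}\le2\ell(1+pm)$ for all $u\ne v$.
- **(E3)** $\sum_{e\subseteq S}M(e)\le2\ell|S|$ for every vertex set $S$ with $|S|\le4/p$.
- **(E4)** $W(M-2pG)\preceq W^2p\operatorname{diag}(\deg_G)+\ell I$.

The hypotheses of either lemma imply $pm^2W^4\le1$, and hence $pmW^2\le1$. On (E1), the third term in (2) is then at most $\ell^{-3}$.

Let $P^{(2)}(a,b)$ be the part of $P_Q(a,b)$ that comes from paths with at least two edges. By (4), the conditional means of the increments of $Z_t$ sum to

$$\bar Z=2wp\sum_tP_{t-1}(e_t)\le2wp\sum_{\{a,b\}\in G}P^{(2)}(a,b).\tag{11}$$

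By Lemma C.1(c), it remains to show that, with probability $1-O(1/\ell)$,

$$\max_{u,v}P_Q(u,v)\le1\qquad\text{and}\qquad\bar Z=O(1/\ell).\tag{12}$$

### C.1 Proof of Lemma 3.3

Fix $u\ne v$. Let $c_t$ be the minimum of 1 and half the square bracket in (5). This quantity is predictable. By Lemma C.1(a) and a union bound, with probability at least $1-n^2e^{-\ell}$,

$$\sum_{s\le t}c_s(A_{e_s}+p)\le3p\sum_{s\le t}c_s+\ell\qquad\text{for all }u\ne v\text{ and all }t.$$

Work on this event and on (E1).

We prove by induction on $t$ that all entries of $P_t$ are at most 1. Suppose this holds at time $t-1$. Removing the last edge of a path gives

$$\sum_aP_{t-1}(u,a)\le1+w\sum_{a',a}P_{t-1}(u,a')M_{a'a}\le1+2w\ell m.$$

The queried pairs are distinct and $P_s$ is nondecreasing in $s$, so

$$\sum_{s\le t}c_s\le\tfrac12(1+2w\ell m)^2.$$

The truncation in $c_s$ is inactive for $s\le t$. Summing (5) gives

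$$P_t(u,v)\le3wp(1+2w\ell m)^2+2w\ell\le6wp+24\ell^2pm^2w^3+2w\ell=O(1/\ell).$$

This is at most 1, which completes the induction.

Removing both the first and the last edge of a path now gives

$$\sum_{a,b}P^{(2)}(a,b)\le w^2(\mathbf 1^\top M\mathbf 1)^2\le4w^2\ell^2m^2.$$

By (11), $\bar Z\le8\ell^2pm^2w^3\le8\ell^{-4}$. This proves (12). $\square$

### C.2 Proof of Lemma 3.4

The argument is deterministic on (E1)–(E4). Fix any two vertices $u\ne v$.

**Step 1: a small set of hubs.** Let $H_0$ consist of $u$, $v$ and all vertices $y$ with $p\deg_G(y)>W^{-2}$. Then $|H_0|\le2+2mW^2$. Since $mW^2\le p^{-1/2}$, we have $2|H_0|\le4/p$.

Enlarge this set by a closure procedure of the kind used by Alon and Kahale (1997). While some outside vertex has total $M$-weight greater than $4\ell$ into the current set, add it. After $|H_0|$ additions, we would have a set of size $2|H_0|$ with internal weight greater than $4\ell|H_0|$, contradicting (E3). So the procedure ends at a set $H$ of size $h\le4+4mW^2$. The hypotheses give

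$$h\le8/W,\qquad h(1+pm)\le16/W^2.\tag{13}$$

Let $X$ and $Y$ be the blocks of $M$ indexed by $H^c\times H^c$ and $H^c\times H$. Every row of $Y$ sums to at most $4\ell$. Since $X$ is entrywise nonnegative, its norm is its largest eigenvalue. Restricting (E4) to $H^c$ therefore gives

$$W\|X\|\le1+\ell+2Wp\sqrt{2Q}\le2\ell.\tag{14}$$

**Step 2: segments between hubs.** Define symmetric matrices indexed by $H$ as follows. Let $T_1$ be the $H\times H$ block of $M$. Let $T_2$ be $Y^\top Y$ with its diagonal set to zero. For $j\ge3$, let $T_j=Y^\top X^{j-2}Y$. We claim that

$$\max\{\|T_j\|_F,\ \operatorname{tr}T_j\}\le(16\ell/W)^j\qquad\text{for all }j\ge1.\tag{15}$$

The first two matrices have zero trace. By (13) and (E2),

$$\|T_1\|_F\le2h\le16/W,\qquad\|T_2\|_F\le2\ell h(1+pm)\le32\ell/W^2.$$

The entries of $T_3$ are nonnegative and sum to at most

$$(4\ell)^2\,\mathbf 1^\top X\mathbf 1\le32\ell^3m\le32\ell^3/W^3.$$

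By (E2), every entry of $XY$ is at most $2\ell(1+pm)$. These entries sum to at most $4\ell\,\mathbf 1^\top X\mathbf 1\le8\ell^2m$. Hence

$$\|XY\|_F^2\le16\ell^3(m+pm^2)\le32\ell^3/W^4.$$

For $j\ge4$, both $\|T_j\|_F$ and $\operatorname{tr}T_j$ are at most $\|XY\|_F^2\|X\|^{j-4}$. Together with (14), this proves (15).

**Step 3: paths and cycles that meet $H$.** Set $T=\sum_{j\ge1}(2w)^jT_j$. By (15), both $\|T\|_F$ and $\operatorname{tr}T$ are at most $\sum_{j\ge1}(32/\ell)^j=O(1/\ell)$.

Cut a path from $u$ to $v$, or a cycle that meets $H$, at each of its vertices in $H$. A resulting segment of length $j$ is counted by $T_j$, because segments of length one or two have distinct endpoints. Thus

$$P_Q(u,v)\le\sum_{r\ge1}(T^r)_{uv}=O(1/\ell).$$

Since $u$ and $v$ were arbitrary, the first half of (12) follows. Likewise, with edge weights $2wM$, the cycles that meet $H$ have total weight at most

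$$\sum_{r\ge1}\operatorname{tr}T^r\le\operatorname{tr}T+\sum_{r\ge2}\|T\|_F^r=O(1/\ell).\tag{16}$$

**Step 4: bounding $\bar Z$.** Split the paths in (11) according to whether they meet $H$.

If a path from $a$ to $b$ meets $H$, adding the queried pair $\{a,b\}$ produces a cycle that meets $H$. We have $p\le M_{ab}$, and a cycle of length $j$ arises in this way at most $j\le2^j$ times. By (16), these paths contribute $O(1/\ell)$ to (11).

By the Cauchy–Schwarz inequality, the paths that avoid $H$ contribute at most

$$2wp\sqrt Q\sum_{j\ge2}w^j\|X^j\|_F\le2w^2p\sqrt Q\,\|X\|_F\sum_{j\ge2}(w\|X\|)^{j-1}.$$

Here $\|X\|_F\le2\sqrt{\ell m}$ by (E1), and $w\|X\|\le2/\ell$ by (14). Also

$$w^2p\sqrt{Qm}=w^2m\sqrt p\le\ell^{-4}.$$

This contribution is therefore $O(1/\ell)$ as well, which proves (12). $\square$

### C.3 Auxiliary Lemmas

**Lemma C.1 (Standard martingale inequalities).**

(a) Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. With probability at least $1-e^{-s}$, we have $\sum_{i\le t}X_i\le2\sum_{i\le t}\mu_i+s$ for all $t$.

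(b) Let $X_t$ be adapted and $V_t$ predictable symmetric $n\times n$ matrices with $\log\mathbb E_{t-1}e^{X_t}\preceq V_t$. With probability at least $1-ne^{-s}$, we have $\sum_{i\le t}X_i\preceq\sum_{i\le t}V_i+sI$ for all $t$.

(c) Let $Z$ be a sum of nonnegative adapted increments, and let $\bar Z$ be the sum of their conditional means. Then $\mathbb P(Z>1,\ \bar Z\le\delta)\le\delta$.

**Proof.** For (a), the inequality $e^x\le1+2x$ on $[0,1]$ shows that $\exp\sum_{i\le t}(X_i-2\mu_i)$ is a supermartingale. For (b), Lemma 2.1 of Tropp (2011) states that $\operatorname{tr}\exp\sum_{i\le t}(X_i-V_i)$ is a supermartingale with initial value $n$. Both claims then follow from Ville's maximal inequality.

For (c), stop just before the sum of conditional means exceeds $\delta$. The stopped sum has expectation at most $\delta$, and Markov's inequality applies. $\square$

**Lemma C.2.** If $W\le1$, then (E1)–(E4) hold with probability $1-O(1/\ell)$.

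**Proof.** Recall that $n\le4Q$, so $n^2e^{-\ell}\le e^{-\ell/2}$.

(E1) The sum has mean at most $2m$. By Markov's inequality, the event fails with probability at most $2/\ell$.

(E2) We have $(M^2)_{uv}\le\sum_{y\ne u,v}(A_{uy}+p)(A_{yv}+p)$, where the sum refers to the whole graph. Its terms are independent, lie in $[0,2]$ and have mean $4p^2$. By Lemma C.1(a), the sum is at most $8p^2n+2\ell\le32pm+2\ell$ except with probability $e^{-\ell}$. Take a union bound over $u,v$.

(E3) Let $|S|=s\le4/p$. The number of edges of the whole graph inside $S$ has mean at most $2s$. By Lemma C.1(a), it is at most $4s+\ell s$ except with probability $e^{-\ell s}$. The terms $p$ in $M$ add at most $2s$. A union bound over all $S$ costs $\sum_{s\ge1}(ne^{-\ell})^s=O(1/\ell)$.

(E4) Let $E_t$ be the adjacency matrix of the single pair $e_t$, and set $X_t=W(A_{e_t}-p)E_t$. Then $\|X_t\|\le1$ and $\mathbb E_{t-1}X_t=0$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

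$$\log\mathbb E_{t-1}e^{X_t}\preceq W^2pE_t^2.$$

Finally, $\sum_tX_t=W(M-2pG)$ and $\sum_tE_t^2=\operatorname{diag}(\deg_G)$. Apply Lemma C.1(b) with $s=\ell$. $\square$
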